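# A criterion for all-order perturbation expansions of open quantum stochastic systems, and conditions for self-adjointness of the transverse Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the response of a Hudson–Parthasarathy evolution to perturbations of its Hamiltonian, coupling and scattering operators. The coefficients may be unbounded, but they and their adjoints must preserve the smooth vectors of a reference operator. Vladimirov computed the first variation formally and expressed it through a transverse Hamiltonian. We prove that a unitary evolution and its adjoint have strong asymptotic expansions to all orders, under every smooth perturbation, if and only if both act continuously on the smooth system-field vectors, locally uniformly in time. The perturbed equation need not have a unique or a unitary solution. We verify this criterion for bounded systems, open quantum harmonic oscillators and a class of nonlinear bosonic models. The transverse Hamiltonian is essentially self-adjoint under additional growth conditions, whose exponents are sharp for oscillators. Without these conditions it can fail to have a self-adjoint extension, even when all the perturbed evolutions are unitary. For stable oscillators with vacuum input and Weyl-quantized perturbations of admissible growth, we also expand averaged costs uniformly over the infinite time horizon.

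## I. INTRODUCTION

An open quantum system coupled to Markovian boson fields evolves by a unitary process $U(t)$ which solves a quantum stochastic differential equation (QSDE) [4], [5]. The coefficients of the QSDE are built from a Hamiltonian, coupling operators and a scattering matrix. In coherent quantum control these are design parameters, so optimality conditions rest on the derivatives of $U(t)$ with respect to them. The models of interest, beginning with open quantum harmonic oscillators (OQHOs), have unbounded coefficients.

For the identity scattering matrix, Vladimirov [1, Theorem 1] (see also the journal version [2]) considered perturbations $H+\epsilon K$ and $L+\epsilon M$ of the Hamiltonian and the coupling vector. He obtained

$$\partial_\epsilon U\big|_{\epsilon=0}=-iUQ,\qquad \mathrm dQ=\big(K-\mathrm{Im}(L^{\rm T}\Omega M)\big)\mathrm dt+M^{\rm T}\mathrm dW. \tag{1}$$

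Here $W$ is a quantum Wiener process with Ito matrix $\Omega$, and $K,L,M$ are evolved by the unperturbed flow. The operator $Q$, called the transverse Hamiltonian, is stated to be self-adjoint. The derivation in [1] is explicitly formal: differentiability is presupposed, and the argument for self-adjointness yields only symmetry. The passage to infinite-horizon costs, used for coherent filtering in [1], [3], also involves an interchange of limits which [1] leaves aside.

Several related results are available. For finite-dimensional systems, Guţă and Kiukas [6] represent the generators of parameter changes by quantum stochastic integrals. Bounded perturbations of flows go back to Evans and Hudson [7]. Continuous dependence on the coefficients is proved in [8] and, for unbounded coefficients, in [9]. Reference operators are used for existence and regularity in [10], [11]. For the reduced dynamics, [12] gives Sobolev estimates and perturbation bounds, and [13] gives the linear response of invariant states to Weyl perturbations. Essentially self-adjoint quantum stochastic integrals are studied in [14] in connection with the Ito formula. To our knowledge, these works do not establish differentiability of the system-field evolution under general unbounded perturbations, or self-adjointness of $Q$.

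The present paper treats coefficients which, with their adjoints, preserve the smooth vectors of a reference operator. Its main result, Theorem 2, is a necessary and sufficient condition for a unitary evolution and its adjoint to have expansions to all orders under every smooth perturbation, including perturbations of the scattering matrix. The condition concerns the unperturbed evolution alone, and Theorem 1 verifies it under commutator assumptions. In particular, (1) holds on smooth vectors for every polynomial perturbation of an OQHO, whether or not the perturbed QSDE is well posed.

Self-adjointness is a separate matter. Theorem 3 proves it under growth conditions. Two examples show that the exponents in these conditions are sharp for oscillators, and one of them disproves the self-adjointness assertion of [1] in its unrestricted form. Theorem 4 justifies the interchange of limits, to all orders, for stable OQHOs with vacuum input, a smooth initial state and Weyl-quantized perturbations of admissible growth.

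Several of the tools are borrowed. Integration in a Fock scale is due to Belavkin [15] and Lindsay [16], and number-operator estimates for solutions of QSDEs appear in [17]. Comparison with an approximate solution follows the pattern of Kato's asymptotic perturbation theory [18, Ch. IX]. We also use Journé's time reversal [19] and Nelson's commutator theorem [22].

The material is arranged as follows. Section II fixes notation, and Section III develops a weighted Ito formula. Section IV describes the systems and their solutions. Section V gives sufficient conditions for smoothness. Section VI proves the expansion theorem, and Section VII treats self-adjointness. Section VIII deals with infinite-horizon costs, and Section IX concludes.

## II. PRINCIPAL NOTATION

Inner products are linear in the second argument. We write $\mathrm{Re}\,F=\frac12(F+F^\dagger)$, $\mathrm{Im}\,F=\frac1{2i}(F-F^\dagger)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. A single operator multiplies a vector or matrix of operators entrywise. The letter $c$ denotes constants which may change from line to line. Except in Section VIII, they may depend on a time horizon $T$.

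Let $\mathcal H$ be a separable initial space with a self-adjoint *reference operator* $C\geqslant I$. Let $\mathcal F$ be the boson Fock space over $L^2(\mathbb R_+,\mathbb C^d)$, with channel number operators $\mathcal N_j$. Fix $\kappa=\mathrm{diag}(\kappa_1,\dots,\kappa_d)$ with $\kappa_j>0$, and put

$$\mathcal N=\sum_j\kappa_j\mathcal N_j,\qquad \Lambda=C+\mathcal N,\qquad \|\Psi\|_s=\|\Lambda^{s/2}\Psi\|,\quad s\in\mathbb R .$$

For $u\in\mathcal H$ we write $\|u\|_s=\|C^{s/2}u\|$. These norms define the Fréchet spaces

$$\mathcal D=\bigcap_k\mathrm{dom}\,C^k\subset\mathcal H,\qquad \mathcal S=\bigcap_k\mathrm{dom}\,\Lambda^k\subset\mathcal H\otimes\mathcal F .$$

An operator $F$ is *smooth* if both $F$ and $F^\dagger$ map $\mathcal S$ continuously into itself. It has *order* $r$ if $\|F\Psi\|_s\leqslant c_s\|\Psi\|_{s+r}$ for all real $s$. Orders add under multiplication and are preserved by taking adjoints.

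The same terms apply to system operators on $\mathcal D$. A smooth system operator $\sigma$ is identified with $\sigma\otimes I$, which is smooth and retains any order $r\geqslant0$. For $s\geqslant0$ this follows because $\|\Psi\|_s$ is equivalent to $\|C^{s/2}\Psi\|+\|\mathcal N^{s/2}\Psi\|$ and $\mathcal N$ commutes with $\sigma$. The remaining $s$ are obtained by duality and interpolation.

Let $\mathcal E$ be the span of the vectors $u\otimes e(f)$, where $u\in\mathcal D$ and $e(f)$ is the exponential vector of a compactly supported step function. This subspace of $\mathcal S$ is dense in $\mathcal H\otimes\mathcal F$ and invariant under $\mathrm e^{i\theta\Lambda}$. Hence it is dense in $\mathcal S$.

The Fock gradient is given by $\nabla_j(t)\,u\otimes e(f)=f_j(t)\,u\otimes e(f)$. Set

$$\widehat\Psi(t)=(\Psi,\nabla_1(t)\Psi,\dots,\nabla_d(t)\Psi)^{\rm T},$$
$$\widehat\Lambda=\mathrm{diag}(\Lambda,\Lambda+\kappa),\qquad \widehat C=\mathrm{diag}(C,C+\kappa),\qquad \Delta=\mathrm{diag}(0,I_d).$$

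For a function $g$ of $\Lambda$ we have $\widehat{g(\Lambda)\Psi}=g(\widehat\Lambda)\widehat\Psi$. Together with $\int_0^\infty\|\nabla_j(t)\Psi\|^2\mathrm dt=\|\mathcal N_j^{1/2}\Psi\|^2$, this gives

$$\int_0^T\|\widehat\Psi(t)\|_{s-1}^2\,\mathrm dt\leqslant c_s\|\Psi\|_s^2,\qquad s\in\mathbb R. \tag{2}$$

## III. QUANTUM STOCHASTIC INTEGRALS ON SMOOTH VECTORS

A *smooth process* is an adapted family of smooth operators $F(t)$ such that $F(t)\Psi$ and $F(t)^\dagger\Psi$ are continuous $\mathcal S$-valued functions of $t$ for every $\Psi\in\mathcal S$. By the Banach–Steinhaus theorem, such a family is equicontinuous over bounded time intervals. Smooth processes therefore form a $*$-algebra. The order of a process is understood with constants that are locally uniform in time.

Conversely, a weakly continuous adapted unitary family is a smooth process as soon as it and its adjoint are locally equicontinuous on $\mathcal S$. This follows from $\|\Psi\|_s^2\leqslant\|\Psi\|\,\|\Psi\|_{2s}$.

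For a matrix $\mathbf F=(F_{jk})_{0\leqslant j,k\leqslant d}$ of processes, write

$$\mathcal I_t(\mathbf F)=\int_0^t\Big(F_{00}\,\mathrm d\tau+\sum_jF_{j0}\,\mathrm d\mathcal A_j^\dagger+\sum_kF_{0k}\,\mathrm d\mathcal A_k+\sum_{j,k}F_{jk}\,\mathrm d\mathcal A_{jk}\Big).$$

The sums run from $1$ to $d$, and $\mathcal A_j^\dagger,\mathcal A_k,\mathcal A_{jk}$ are the creation, annihilation and gauge processes. We say that $\mathbf F$ has *weight* $r$ if, for $j,k\geqslant1$, the entry $F_{00}$ has order $r$, the entries $F_{j0},F_{0k}$ have order $r-1$, and the entries $F_{jk}$ have order $r-2$.

Let $Y=Y(0)+\mathcal I(\mathbf F)$ and $\widetilde Y=\widetilde Y(0)+\mathcal I(\widetilde{\mathbf F})$, with smooth system operators as initial values. Suppose the integrands are adapted, measurable and locally square integrable on $\mathcal E$. For $\Phi,\Psi\in\mathcal E$, the two fundamental formulas of quantum stochastic calculus [4], [5, §25] are

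$$\langle\Phi,\mathcal I_t(\mathbf F)\Psi\rangle=\int_0^t\langle\widehat\Phi,\mathbf F\widehat\Psi\rangle\,\mathrm d\tau \tag{3}$$

and the case $k=0$ of

$$\langle Y\Phi,\Lambda^k\widetilde Y\Psi\rangle\Big|_0^t=\int_0^t\Big(\langle\mathbf F\widehat\Phi,\widehat\Lambda^k\widetilde Y\widehat\Psi\rangle+\langle Y\widehat\Phi,\widehat\Lambda^k\widetilde{\mathbf F}\widehat\Psi\rangle+\langle\mathbf F\widehat\Phi,\Delta\widehat\Lambda^k\widetilde{\mathbf F}\widehat\Psi\rangle\Big)\mathrm d\tau. \tag{4}$$

**Lemma 1.** *Suppose the entries of $\mathbf F$ and $\widetilde{\mathbf F}$ are smooth processes. Then $\mathcal I(\mathbf F)$ extends to a smooth process with adjoint $\mathcal I(\mathbf F^\dagger)$, and it has order $r$ if $\mathbf F$ has weight $r$. Formulas (3) and (4) hold on $\mathcal S$, the latter for all integers $k\geqslant0$. In particular,*

$$Y\widetilde Y=Y(0)\widetilde Y(0)+\mathcal I(\mathbf F\widetilde Y+Y\widetilde{\mathbf F}+\mathbf F\Delta\widetilde{\mathbf F}). \tag{5}$$

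*Proof.* For $0\leqslant t'\leqslant t\leqslant T$, formulas (2) and (3) give

$$|\langle\Phi,(\mathcal I_t(\mathbf F)-\mathcal I_{t'}(\mathbf F))\Psi\rangle|\leqslant c\|\Phi\|_{-s}\Big(\int_{t'}^t\|\mathbf F\widehat\Psi\|_{s+1}^2\mathrm d\tau\Big)^{1/2}. \tag{6}$$

By equicontinuity and (2), the last factor is at most $c\|\Psi\|_{s'}$ for some $s'$. Thus the integral extends continuously to $\mathcal S$, and (6) gives continuity in time. The same holds for $\mathbf F^\dagger$, and (3) identifies the adjoint.

Suppose $\mathbf F$ has weight $r$. By (2), the zeroth component of $\mathbf F\widehat\Psi$ in the norm $\|\cdot\|_s$, and the other components in the norm $\|\cdot\|_{s+1}$, are bounded in $L^2(0,T)$ by $c\|\Psi\|_{s+r}$. Pairing them with $\Phi$ and $\nabla_j\Phi$ bounds (3) by $c\|\Phi\|_{-s}\|\Psi\|_{s+r}$. Hence the integral has order $r$.

Conjugation by $\mathrm e^{i\theta\Lambda}$ preserves adaptedness, because this unitary factorizes over past and future. By (3), the process $\mathrm e^{i\theta\Lambda}\widetilde Y\mathrm e^{-i\theta\Lambda}$ has the integrand $\mathrm e^{i\theta\widehat\Lambda}\widetilde{\mathbf F}\mathrm e^{-i\theta\widehat\Lambda}$. Apply the case $k=0$ of (4) to $Y$ and this process, with $\mathrm e^{i\theta\Lambda}\Psi\in\mathcal E$ in place of $\Psi$. The result is (4) with $\mathrm e^{i\theta\Lambda},\mathrm e^{i\theta\widehat\Lambda}$ in place of $\Lambda^k,\widehat\Lambda^k$.

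All the vectors involved are bounded in $\mathcal S$, so we may differentiate $k$ times at $\theta=0$. This proves (4) on $\mathcal E$, and by density on $\mathcal S$. Formula (5) is the case $k=0$ for $Y^\dagger$ and $\widetilde Y$. ∎

For processes depending on $\epsilon$, the notation $F=O(\epsilon^\nu)$ means that $\epsilon^{-\nu}F(t)$ and its adjoint are equicontinuous on $\mathcal S$ over $0<|\epsilon|\leqslant1$ and bounded time intervals. By (6), integration preserves this property.

## IV. OPEN QUANTUM SYSTEMS AND THEIR SOLUTIONS

A system is specified by a triple $(S,\ell,H)$ of smooth system operators. Here $S$ is a unitary $(d\times d)$-matrix, $\ell$ is a $d$-column, and $H$ is symmetric. The *coefficient matrix* $\mathbf G$ and an auxiliary matrix $\mathbf P$ are

$$\mathbf G=\begin{bmatrix}-iH-\frac12\ell^\dagger\ell&-\ell^\dagger S\\ \ell&S-I\end{bmatrix},\qquad \mathbf P=I+\mathbf G^\dagger\Delta=\begin{bmatrix}I&\ell^\dagger\\0&S^\dagger\end{bmatrix}.$$

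Direct multiplication gives

$$\mathbf P\mathbf G=-\mathbf G^\dagger,\qquad (I+\mathbf G\Delta)\mathbf P=I. \tag{7}$$

Also, $\mathbf G^\dagger$ is the coefficient matrix of the triple $(S^\dagger,-S^\dagger\ell,-H)$.

The setting of [1] is the case $S=I$, with

$$W_j=\mathcal A_j+\mathcal A_j^\dagger,\qquad W_{d+j}=i(\mathcal A_j^\dagger-\mathcal A_j),\qquad \ell_j=L_{d+j}-iL_j. \tag{8}$$

The Ito matrix is then $\Omega=I+iJ$, where $J=\begin{bmatrix}0&I_d\\-I_d&0\end{bmatrix}$.

A *solution* for $\mathbf G$ is a weakly continuous adapted family of contractions $U(t)$ such that

$$\langle\Phi,(U(t)-I)\Psi\rangle=\int_0^t\langle\mathbf G^\dagger\widehat\Phi,U\widehat\Psi\rangle\,\mathrm d\tau,\qquad\Phi,\Psi\in\mathcal E. \tag{9}$$

If $U$ is a smooth process, this is the QSDE $U=I+\mathcal I(\mathbf GU)$.

For bounded coefficients, Picard iteration produces a unitary solution [4], [5]. In general, a solution exists by the following standard compactness argument. Let $E_\lambda$ be the spectral projection of $C$ for $[1,\lambda]$. Let $\mathbf G^{(\lambda)}$ and $U^{(\lambda)}$ correspond to the bounded triple

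$$(S,\;E_\lambda\ell E_\lambda,\;E_\lambda HE_\lambda). \tag{10}$$

The entries of $\mathbf G^{(\lambda)\dagger}$ converge on $\mathcal D$ to those of $\mathbf G^\dagger$. Hence the matrix elements of $U^{(\lambda)}$ on $\mathcal E$ are Lipschitz in time, uniformly in $\lambda$. A subsequence converges weakly, locally uniformly in time, and its limit satisfies (9).

Neither uniqueness nor unitarity is part of the definition. The next lemma compares an arbitrary solution with a smooth approximate one.

**Lemma 2.** *Let $U$ be a solution for $\mathbf G$. Let $Y=I+\mathcal I(\mathbf GY+\mathbf R)$, where $Y$ and the entries of $\mathbf R$ are smooth processes. Then*

$$\langle U(t)\Phi,Y(t)\Psi\rangle-\langle\Phi,\Psi\rangle=\int_0^t\langle U\widehat\Phi,\mathbf P\mathbf R\widehat\Psi\rangle\,\mathrm d\tau,\qquad\Phi,\Psi\in\mathcal S. \tag{11}$$

*Proof.* Choose $k$ such that $\mathbf G^\dagger C^{-k}$ is bounded, and let $\mathbf B$ be its adjoint. Replacing $\Phi$ by $C^{-k}\Phi$ in (9) shows that

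$$C^{-k}U=C^{-k}+\mathcal I(\mathbf BU)$$

on $\mathcal E$, with a bounded integrand. Put $\mathbf F=\mathbf GY+\mathbf R$, so that $C^kY=C^k+\mathcal I(C^k\mathbf F)$.

Apply the second fundamental formula to these two processes. The powers of $C$ cancel, and the integrand becomes $\langle U\widehat\Phi,(\mathbf G^\dagger Y+\mathbf P\mathbf F)\widehat\Psi\rangle$. By (7), $\mathbf G^\dagger Y+\mathbf P\mathbf F=\mathbf P\mathbf R$. This proves (11) on $\mathcal E$, and (2) extends it to $\mathcal S$. ∎

Taking $\mathbf R=0$ shows that a smooth unitary solution, when it exists, is the only solution.

## V. SUFFICIENT CONDITIONS FOR SMOOTHNESS

The failure of the $j$th coupling to conserve $\Lambda$ is measured by

$$b_j=[C,\ell_j]+\kappa_j\ell_j .$$

**Theorem 1.** *Suppose $[C,H]$ has order $2$ and one of the following conditions holds.*

*(A) The entries of $S$ and $[C,S]$ have order $0$, and those of $\ell$ and $[C,\ell]$ have order $1$.*

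*(B) $S=I$, and for each $j$ either $b_j=0$, or $b_j$ has order $r_j$ and $\ell_j$ has order $2-r_j$ for some $r_j\in\{0,1\}$.*

*Then the system has a smooth unitary solution, and this solution has order $0$.*

*Proof.* Since $E_\lambda$ commutes with $C$, the hypotheses hold for the triples (10) with constants independent of $\lambda$. They also hold uniformly for the triples belonging to $\mathbf G^{(\lambda)\dagger}$. We first estimate $U^{(\lambda)}$ and suppress the superscript.

The entries of $\mathbf G$ now have order $0$. The Picard terms $Y_0=I$ and $Y_n=\mathcal I(\mathbf GY_{n-1})$ are smooth by Lemma 1. For $\Psi=u\otimes e(f)$ and $n\geqslant1$, formula (4) gives

$$\|Y_n(t)\Psi\|_k^2\leqslant c\int_0^t\big(\|Y_n\Psi\|_k^2+\|Y_{n-1}\Psi\|_k^2\big)\mathrm d\tau,$$

where $c$ depends on $\lambda,f,k$ but not on $n$. By Gronwall's lemma, $\|Y_n(t)\Psi\|_k^2\leqslant(ct)^n\|\Psi\|_k^2/n!$. Thus $\sum_nY_n\Psi$ converges to $U\Psi$ in $\mathcal S$, locally uniformly in time. Passing to the limit in (4) and using (7), we obtain for all $\Psi\in\mathcal E$

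$$\|U(t)\Psi\|_k^2=\|\Psi\|_k^2+\int_0^t\langle U\widehat\Psi,\mathbf P[\widehat\Lambda^k,\mathbf G]U\widehat\Psi\rangle\,\mathrm d\tau. \tag{12}$$

The matrix in (12) equals $\mathbf G^\dagger\widehat\Lambda^k+\widehat\Lambda^k\mathbf G+\mathbf G^\dagger\Delta\widehat\Lambda^k\mathbf G$, so it is Hermitian. Its blocks are

$$\mathbf P[\widehat\Lambda^k,\mathbf G]=\begin{bmatrix}i[H,\Lambda^k]+\mathrm{Re}(\ell^\dagger\beta)&\beta^\dagger S\\S^\dagger\beta&S^\dagger[(\Lambda+\kappa)^k,S]\end{bmatrix}, \tag{13}$$

where

$$\beta_j=(\Lambda+\kappa_j)^k\ell_j-\ell_j\Lambda^k=\sum_{l=0}^{k-1}(\Lambda+\kappa_j)^l\,b_j\,\Lambda^{k-1-l}.$$

Under either hypothesis, $\beta_j$ has order $2k-1$ and $\ell_j^\dagger\beta_j$ has order $2k$. The same telescoping shows that $[H,\Lambda^k]$ has order $2k$ and $[(\Lambda+\kappa)^k,S]$ has order $2k-2$. Therefore (13) has weight $2k$, uniformly in $\lambda$. It follows that

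$$\|U(t)\Psi\|_k^2\leqslant\|\Psi\|_k^2+c\int_0^t\Big(\|U\Psi\|_k^2+\sum_j\|U\nabla_j\Psi\|_{k-1}^2\Big)\mathrm d\tau .$$

We now show by induction on $k$ that

$$\|U^{(\lambda)}(t)\Psi\|_k\leqslant c_k\|\Psi\|_k,\qquad t\leqslant T, \tag{14}$$

with $c_k$ independent of $\lambda$. The case $k=0$ is unitarity. Since $\nabla_j(\tau)\Psi\in\mathcal E$, the case $k-1$ and (2) bound the integral of the gradient terms by $c\|\Psi\|_k^2$. Gronwall's lemma then gives (14) on $\mathcal E$, and hence on $\mathcal S$.

For bounded coefficients, time reversal [19], [20, Ch. VI] gives $U^{(\lambda)}(t)^\dagger=\rho_t\check U^{(\lambda)}(t)\rho_t$. Here $\check U^{(\lambda)}$ is the solution for $\mathbf G^{(\lambda)\dagger}$, and $\rho_t$ is the second quantization of the reflection of $[0,t]$. Since $\rho_t$ commutes with $\Lambda$, estimate (14) holds for the adjoints too. By duality and interpolation, the $U^{(\lambda)}$ are smooth processes of order $0$, uniformly in $\lambda$.

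Finally, let $\lambda'\geqslant\lambda$. Apply Lemma 2 to the solution $U^{(\lambda')}$, with $Y=U^{(\lambda)}$ and $\mathbf R=(\mathbf G^{(\lambda)}-\mathbf G^{(\lambda')})U^{(\lambda)}$. Each entry of $\mathbf G^{(\lambda)}-\mathbf G^{(\lambda')}$ is a sum of products of fixed smooth operators and spectral projections, and each product contains the factor $E_{\lambda'}-E_\lambda$. This factor satisfies

$$\|(E_{\lambda'}-E_\lambda)\Psi\|_s\leqslant\lambda^{-1}\|\Psi\|_{s+2}.$$

Taking $\Phi=\Psi$ in (11), we obtain for some $s$

$$\|(U^{(\lambda')}(t)-U^{(\lambda)}(t))\Psi\|^2\leqslant c\lambda^{-1}\|\Psi\|_s^2 .$$

The same argument applies to $\check U^{(\lambda)}$. Thus $U^{(\lambda)}$ and its adjoint converge strongly, locally uniformly in time. The limit is unitary and satisfies (9). It and its adjoint inherit (14), so it is a smooth process of order $0$. ∎

With $C=I$, condition (A) covers all systems with bounded coefficients. Two unbounded classes follow.

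**Example 1.** Let $X$ be a column of $n$ variables with $[X,X^{\rm T}]=2i\Theta$ and $\det\Theta\neq0$, in the Schrödinger representation. Take $C=I+X^{\rm T}X$, so that $\mathcal D$ is the Schwartz space. By an *OQHO* we mean the system with $S=I$, $H=\frac12X^{\rm T}RX$ and $L=NX$ in (8), where $R=R^{\rm T}$ and $N$ are real matrices. A polynomial of degree $r$ in $X$ has order $r$, so Theorem 1(A) applies. The evolved variables obey

$$\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW,\qquad A=2\Theta(R+N^{\rm T}JN),\qquad B=2\Theta N^{\rm T}.$$

For later use, let $\Sigma^r$, $r\geqslant0$, be the Fréchet space of smooth functions on $\mathbb R^n$ with $|\partial^\alpha f(x)|\leqslant c_\alpha\langle x\rangle^r$ for all $\alpha$. We need three standard facts about the Weyl quantization $f(X)$ [21]:

- If $f\in\Sigma^r$, then $f(X)$ has order $r$, with constants bounded by seminorms of $f$.
- The operator product induces a continuous map $\Sigma^r\times\Sigma^{r'}\to\Sigma^{r+r'}$.
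- $[X,f(X)]=2i\Theta(\partial f)(X)$ and $Xf(X)+f(X)X=2(xf)(X)$, where $\partial f$ is the gradient. ▲

**Example 2.** Let $a$ be the annihilation operator of one mode, and let $C=I+a^\dagger a$. Let $H$ be a real polynomial in $a^\dagger a$ plus a symmetric polynomial of degree at most two in $a,a^\dagger$. Then $[C,H]$ has order $2$. With $S=I$, condition (B) admits any combination of the following channels:

- linear couplings;
- $k$-photon loss $\ell_j=a^k$, with $\kappa_j=k$ and $b_j=0$;
- the cat-qubit coupling $\ell_j=a^2-\alpha^2$, with $\kappa_j=2$ and $b_j=-2\alpha^2$. ▲

## VI. TRANSVERSE HAMILTONIAN AND HIGHER-ORDER VARIATIONS

A *smooth perturbation* is a family of triples $(S^\epsilon,\ell^\epsilon,H^\epsilon)$, $|\epsilon|\leqslant1$, which equals $(S,\ell,H)$ at $\epsilon=0$. We require that each entry and its adjoint, applied to any $u\in\mathcal D$, be a $C^\infty$ function of $\epsilon$ with values in $\mathcal D$.

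By Taylor's formula and the Banach–Steinhaus theorem,

$$\mathbf G^\epsilon=\sum_{k<\nu}\epsilon^k\mathbf G_k+O(\epsilon^\nu)$$

for every $\nu$, with smooth coefficients and $\mathbf G_0=\mathbf G$. The derivatives of $S^\epsilon,\ell^\epsilon,H^\epsilon$ at zero are denoted by $S',\mu,K$.

A family of contractions $U^\epsilon(t)$ has a *full expansion* if there are linear maps $V_k(t):\mathcal S\to\mathcal H\otimes\mathcal F$ with the following property. For every $\nu\geqslant1$ and $T>0$ there are $c$ and $s$ such that

$$\Big\|\Big(U^\epsilon(t)-\sum_{k<\nu}\epsilon^kV_k(t)\Big)\Psi\Big\|\leqslant c|\epsilon|^\nu\|\Psi\|_s,\qquad |\epsilon|\leqslant1,\quad t\leqslant T,\quad\Psi\in\mathcal S. \tag{15}$$

The unperturbed flow is denoted by $\mathsf j_t(\sigma)=U(t)^\dagger\sigma U(t)$.

**Theorem 2.** *Let $U$ be a unitary solution for $\mathbf G$. The following are equivalent.*

*(i) $U$ is a smooth process.*

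*(ii) For every smooth perturbation, and every choice of solutions $U^\epsilon$ for $\mathbf G^\epsilon$ with $U^0=U$, both $U^\epsilon$ and $U^{\epsilon\dagger}$ have full expansions.*

*In this case the coefficients of the two expansions are smooth processes $V_k$ and $V_k^\dagger$. They do not depend on the choice of solutions and are given by*

$$V_k=U\Xi_k,\qquad\Xi_0=I,\qquad\Xi_k=\sum_{l=1}^k\mathcal I\big(\mathsf j(\mathbf P\mathbf G_l)\,\Xi_{k-l}\big). \tag{16}$$

*In particular, $V_1=-iUQ$, where $Q$ is the symmetric smooth process*

$$Q=\mathcal I(\mathsf j(\mathbf Q)),\qquad \mathbf Q=i\mathbf P\mathbf G_1=\begin{bmatrix}K-\mathrm{Im}(\ell^\dagger\mu)&-i\mu^\dagger S\\iS^\dagger\mu&iS^\dagger S'\end{bmatrix}. \tag{17}$$

*Proof.* Assume (i). By Lemma 1, the recursion (16) defines smooth processes. The product rule (5) and the second identity in (7) give

$$V_k=\delta_{k0}I+\mathcal I\Big(\sum_{l=0}^k\mathbf G_lV_{k-l}\Big). \tag{18}$$

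Fix $\nu$, and truncate the series at twice the required order by setting $Y=\sum_{k<2\nu}\epsilon^kV_k$. By (18),

$$Y=I+\mathcal I(\mathbf G^\epsilon Y+\mathbf R),\qquad\mathbf R=O(\epsilon^{2\nu}).$$

Apply (5) to $Y^\dagger Y$. The terms without $\mathbf R$ cancel by the first identity in (7) for $\mathbf G^\epsilon$, so $Y^\dagger Y=I+O(\epsilon^{2\nu})$.

Since $\nu$ is arbitrary, the formal series $V=\sum_k\epsilon^kV_k$ satisfies $V^\dagger V=I$. Its leading coefficient $U$ is invertible in the algebra of smooth processes. Hence $V$ is invertible as a formal series, and $VV^\dagger=I$. Therefore

$$Y^\dagger Y=I+O(\epsilon^{2\nu}),\qquad YY^\dagger=I+O(\epsilon^{2\nu}). \tag{19}$$

Now let $U^\epsilon$ be any solution for $\mathbf G^\epsilon$. Lemma 2, contractivity and (2) give

$$|\langle U^\epsilon\Phi,Y\Psi\rangle-\langle\Phi,\Psi\rangle|\leqslant c\,\epsilon^{2\nu}\|\Phi\|_1\|\Psi\|_s. \tag{20}$$

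Here and below, $s$ is enlarged when necessary. Taking $\Phi=\Psi$ and using (19), we find

$$\|(U^\epsilon-Y)\Psi\|^2\leqslant\|\Psi\|^2+\|Y\Psi\|^2-2\,\mathrm{Re}\langle U^\epsilon\Psi,Y\Psi\rangle\leqslant c\,\epsilon^{2\nu}\|\Psi\|_s^2 .$$

The terms of $Y$ with $k\geqslant\nu$ are $O(\epsilon^\nu)$, so (15) follows.

For the adjoints, replace both vectors in (20) by $Y^\dagger\Psi$. Together with (19), this shows that $\langle Y^\dagger\Psi,U^{\epsilon\dagger}\Psi\rangle$ and $\|Y^\dagger\Psi\|^2$ differ from $\|\Psi\|^2$ by at most $c\,\epsilon^{2\nu}\|\Psi\|_s^2$. Expanding $\|(U^{\epsilon\dagger}-Y^\dagger)\Psi\|^2$ as above proves (ii). Formula (17) is the case $k=1$ of (16). The matrix $\mathbf Q$ is Hermitian because $S^\dagger S'+S'^\dagger S=0$.

Conversely, assume (ii). The matrices

$$\mathbf G^\epsilon=\mathrm e^{i\epsilon\widehat C}\mathbf G\,\mathrm e^{-i\epsilon\widehat C}$$

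come from a smooth perturbation. Replacing $\Phi,\Psi$ in (9) by their images under $\mathrm e^{-i\epsilon\Lambda}$ shows that $U^\epsilon=\mathrm e^{i\epsilon\Lambda}U\mathrm e^{-i\epsilon\Lambda}$ is a solution for $\mathbf G^\epsilon$. It therefore satisfies (15). Setting $\epsilon=1$ for successive values of $\nu$ shows that each coefficient obeys a bound $\|V_k(t)\Psi\|\leqslant c\|\Psi\|_s$ on $[0,T]$.

Insert (15) and the Taylor expansion of $\mathrm e^{i\epsilon\Lambda}\Psi$ into the identity

$$\mathrm e^{i\epsilon\Lambda}U(t)\Psi=U^\epsilon(t)\,\mathrm e^{i\epsilon\Lambda}\Psi .$$

This expresses the left-hand side as a polynomial in $\epsilon$ of degree less than $\nu$, plus a remainder of norm at most $c|\epsilon|^\nu\|\Psi\|_{s'}$. The $\nu$th finite difference annihilates the polynomial, so

$$\|(\mathrm e^{i\epsilon\Lambda}-I)^\nu U(t)\Psi\|\leqslant c|\epsilon|^\nu\|\Psi\|_{s'},\qquad|\epsilon|\leqslant1/\nu .$$

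By the spectral theorem and Fatou's lemma, $U(t)\Psi\in\mathrm{dom}\,\Lambda^\nu$ and $\|\Lambda^\nu U(t)\Psi\|\leqslant c\|\Psi\|_{s'}$ for $t\leqslant T$. The same reasoning applies to $U^\dagger$. Both families are thus locally equicontinuous on $\mathcal S$, which gives (i). ∎

In the setting (8), we have $\mu_j=M_{d+j}-iM_j$ and $\ell^\dagger\mu=L^{\rm T}\Omega M$. The off-diagonal entries of $\mathbf Q$ contribute $M^{\rm T}\mathrm dW$, so (17) reduces to (1). Algebraically, (16) is the expansion of the interaction-picture equation of [7], or of the right series product in [8].

By Theorem 1, the expansion applies to the systems of Examples 1 and 2 with arbitrary polynomial perturbations of $H$ and $\ell$. No condition on their degree or on the sign of $\epsilon$ is needed. If the perturbed QSDE has several solutions, they agree on $\mathcal S$ to all orders in $\epsilon$. Any loss of norm on $\mathcal S$ also vanishes to all orders.

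## VII. SELF-ADJOINTNESS OF THE TRANSVERSE HAMILTONIAN

Let $U$ be a smooth unitary solution, and fix a smooth perturbation. For a smooth system operator $\sigma$, define $\vartheta_0,\vartheta_1,\mathbf T_0,\mathbf T_1$ by

$$\mathbf P^\epsilon[\sigma,\mathbf G^\epsilon]=\vartheta_0(\sigma)+\epsilon\vartheta_1(\sigma)+O(\epsilon^2),\qquad \mathbf P^\epsilon[\widehat C,\mathbf G^\epsilon]=\mathbf T_0+\epsilon\mathbf T_1+O(\epsilon^2).$$

The matrix $\mathbf T_0$ is (13) with $k=1$. When $S=I$,

$$\mathbf P[\sigma,\mathbf G]=\begin{bmatrix}\mathcal G(\sigma)&[\ell^\dagger,\sigma]\\{}[\sigma,\ell]&0\end{bmatrix},\qquad\mathcal G(\sigma)=i[H,\sigma]+\tfrac12\big(\ell^\dagger[\sigma,\ell]+[\ell^\dagger,\sigma]\ell\big), \tag{21}$$

where $\mathcal G$ is the Lindblad generator.

By (18), the process $Y=U-i\epsilon UQ$ has the integrand $\mathbf G^\epsilon Y+O(\epsilon^2)$. Apply (5) to $Y^\dagger\sigma Y$, and (4) with $k=1$ to $Y^\dagger\Lambda Y$. The terms linear in $\epsilon$ give the following identities on $\mathcal S$:

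$$i[Q,\mathsf j(\sigma)]=\mathcal I\big(\mathsf j(\vartheta_1(\sigma))+i[Q,\mathsf j(\vartheta_0(\sigma))]\big), \tag{22}$$

$$i[Q,U^\dagger\Lambda U]=\mathcal I\big(\mathsf j(\mathbf T_1)+i[Q,\mathsf j(\mathbf T_0)]\big). \tag{23}$$

Identity (22) justifies the QSDE for the derivative process in [1, Theorem 2]. Identity (23) leads to self-adjointness.

**Theorem 3.** *Let $U$ be a smooth unitary solution of order $0$. Suppose one of the following conditions holds.*

*(a) $\mathbf T_1$ has weight $2$, and for some $r\in[0,2]$ the matrices $\mathbf T_0$ and $\mathbf Q$ have weights $r$ and $2-r$, respectively.*

*(b) The system is an OQHO and $S^\epsilon=I$. The operators $K$ and $[X_j,K]$ have orders $2$ and $1$, and the operators $\mu_k$ and $[X_j,\mu_k]$ have orders $1$ and $0$, respectively.*

*Then $Q(t)$ is essentially self-adjoint on $\mathcal S$, and on $\mathcal E$, for every $t\geqslant0$. Its closure satisfies*

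$$\mathrm e^{-i\epsilon\overline{Q(t)}}=\operatorname*{s-lim}_{k\to\infty}\big(U(t)^\dagger U^{\epsilon/k}(t)\big)^k,\qquad\epsilon\in\mathbb R. \tag{24}$$

*Proof.* We first show that $Q$ and the commutator (23) have order $2$. The flow $\mathsf j$ preserves orders and weights, because $U$ has order $0$.

In case (a), Lemma 1 shows that $Q$ has order $2-r$. The integrand in (23) then has weight $2$, and Lemma 1 applies again.

In case (b), the Leibniz rule shows that $[C,K]$ has order $2$ and $[C,\mu]$ has order $1$. By (17) and (13), both $\mathbf Q$ and $\mathbf T_1$ have weight $2$. In particular, $Q$ has order $2$. It remains to treat $[Q,\mathsf j(\mathbf T_0)]$.

Put $\phi=i[Q,\mathsf j(X)]$. The $(0,0)$ entry of $\vartheta_0(X_j)$ is $(AX)_j$, and its other entries are scalars. Thus (22) becomes

$$\phi_j(t)=\int_0^t(A\phi)_j\,\mathrm d\tau+\mathcal I_t\big(\mathsf j(\vartheta_1(X_j))\big).$$

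By (21), the $(0,0)$ entry of $\vartheta_1(X_j)$ is

$$i[K,X_j]+\mathrm{Re}\big(\mu^\dagger[X_j,\ell]+\ell^\dagger[X_j,\mu]\big),$$

which has order $1$. Its other nonzero entries are $[X_j,\mu_k]$ and their adjoints, which have order $0$. Hence $\vartheta_1(X_j)$ has weight $1$. Lemma 1 and Gronwall's lemma show that $\phi$ has order $1$.

The $(0,0)$ entry of $\mathbf T_0$ is a quadratic polynomial in $X$. The rest of its zeroth row and column is linear in $X$, and its remaining block vanishes. Commutation with $Q$ replaces one factor $\mathsf j(X_j)$ at a time by $-i\phi_j$, which has the same order. Therefore $[Q,\mathsf j(\mathbf T_0)]$ has weight $2$, and (23) has order $2$.

Nelson's theorem [22, Theorem X.37] states the following. Let $\mathcal M\geqslant I$ be self-adjoint, and let $Q$ be symmetric on a core of $\mathcal M$. Suppose that, on this core,

$$\|Q\Psi\|\leqslant c\|\mathcal M\Psi\|,\qquad|\langle Q\Psi,\mathcal M\Psi\rangle-\langle\mathcal M\Psi,Q\Psi\rangle|\leqslant c\|\mathcal M^{1/2}\Psi\|^2 .$$

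Then $Q$ is essentially self-adjoint there.

Take $\mathcal M=U(t)^\dagger\Lambda U(t)$. The norms $\|\mathcal M^{s/2}\Psi\|=\|U(t)\Psi\|_s$ and $\|\Psi\|_s$ are equivalent, so $\mathcal S$ and $\mathcal E$ are cores of $\mathcal M$. An operator $F$ of order $2$ satisfies $\|F\Psi\|\leqslant c\|\Psi\|_2$ and $|\langle\Psi,F\Psi\rangle|\leqslant c\|\Psi\|_1^2$. Both inequalities therefore hold.

Finally, the contractions $U(t)^\dagger U^\epsilon(t)$ equal $I$ at $\epsilon=0$. By Theorem 2, they have the strong derivative $-iQ(t)$ there, on a core of $\overline{Q(t)}$. These are the hypotheses of Chernoff's product formula [23, §III.5], which gives (24). ∎

Case (a), with $C=I$, $\kappa=I$ and $r=1$, covers all bounded systems under bounded perturbations of $H$ and $\ell$. With $r=0$ it covers, for instance, a Kerr oscillator with multiphoton loss under any quadratic perturbation of its Hamiltonian.

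Case (b) includes linear-quadratic perturbations and the Weyl variations of [3]. The next two examples, both based on undamped oscillators, show that neither pair of orders in (b) can be raised by any $\delta>0$.

**Example 3.** Fix $\delta>0$ and $t_0>0$. Let $\mathcal H=L^2(\mathbb R)$ and $X=(q,p)^{\rm T}$, with $p=-i\partial_x$. For a real smooth function $v$, put

$$D_v=\tfrac12\big(v(q)p+p\,v(q)\big)=-i\big(v\partial_x+\tfrac12v'\big).$$

Choose a smooth $t_0$-periodic function $g\geqslant0$ which vanishes on an interval but not identically. Set

$$H=D_x,\qquad K=D_f,\qquad f(x)=x\langle x\rangle^\delta g(\ln\langle x\rangle),$$

with $H^\epsilon=H+\epsilon K$, $\ell^\epsilon=0$ and $S^\epsilon=I$. Since $|f^{(k)}(x)|\leqslant c_k\langle x\rangle^{1+\delta-k}$, the operators $K$ and $[X_j,K]$ have orders $2+\delta$ and $1+\delta$.

The vector field $f$ is complete, because its zeros accumulate at $\pm\infty$. The field $x+\epsilon f(x)$ is also complete for every $\epsilon$. Indeed, to reach infinity a trajectory must cross infinitely many intervals of a fixed length in the variable $\ln\langle x\rangle$ on which $f=0$. On these intervals $\ln\langle x\rangle$ changes at speed at most $1$.

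A complete field $v$ generates a unitary group which preserves $C_c^\infty(\mathbb R)$, so $D_v$ is essentially self-adjoint. Thus $K$ and all the $H+\epsilon K$ are essentially self-adjoint, and $U^\epsilon(t)=\mathrm e^{-it(H+\epsilon K)}$ are unitary solutions.

The unperturbed flow sends $(q,p)$ to $(\mathrm e^tq,\mathrm e^{-t}p)$. By (17), $Q(t)=D_v\otimes I$, where

$$v(x)=x\int_0^t\langle\mathrm e^\tau x\rangle^\delta g(\ln\langle\mathrm e^\tau x\rangle)\,\mathrm d\tau .$$

The function $v$ is odd, and it is nonnegative for $x>0$. Let $t\geqslant t_0$. Since $\ln\langle\mathrm e^\tau x\rangle=\tau+\ln x+o(1)$, we have $v(x)\geqslant cx^{1+\delta}$ with $c>0$ for large $x$.

The deficiency vectors of $D_v$ for $\pm i$ are the $L^2$ distributional solutions of

$$(vu)'-\tfrac12v'u=\mp u. \tag{25}$$

On a component of $\{v\neq0\}$, let $y$ be a primitive of $1/v$. There, a solution is a multiple of $|v|^{-1/2}\mathrm e^{\mp y}$, and the squared norm of this function is $\int\mathrm e^{\mp2y}\mathrm dy$ over the range of $y$. The endpoint of the component nearer the origin is a zero of $v$, and $y\to-\infty$ at it.

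For the upper sign, $u$ must therefore vanish on $\{v\neq0\}$. Since $v'=0$ almost everywhere on $\{v=0\}$, equation (25) then forces $u=0$.

For the lower sign, $y$ is bounded above on the unbounded component in $(0,\infty)$. The function $u=v^{-1/2}\mathrm e^y$ on that component, extended by zero, belongs to $L^2$. It solves (25) on all of $\mathbb R$, because $vu\to0$ at the finite endpoint.

Consequently $Q(t)$ has deficiency indices $(0,\infty)$ for every $t\geqslant t_0$. It has no self-adjoint extension in $\mathcal H\otimes\mathcal F$. Hence no self-adjoint operator can satisfy the first equality in (1) on $\mathcal E$. ▲

**Example 4.** For the same mode, take $d=1$, $H^\epsilon=0$, $S^\epsilon=I$ and $\ell^\epsilon=\epsilon\mu$, where

$$\mu=a^\dagger(a^\dagger a+1)^{\delta/2},\qquad a=(q+ip)/\sqrt2 .$$

Their action on the number basis shows that $\mu$ has order $1+\delta$ and that $[a,\mu]$ and $[a^\dagger,\mu]$ have order $\delta$. Here $U=I$ and $Q(t)=i\mu\mathcal A(t)^\dagger-i\mu^\dagger\mathcal A(t)$.

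For $t>0$, let $e_k=i^k|k\rangle\otimes|k\rangle_t$, where $|k\rangle_t$ is the $k$-particle unit vector of the field mode $t^{-1/2}1_{[0,t]}$. Then

$$Q(t)e_k=\alpha_ke_{k+1}+\alpha_{k-1}e_{k-1},\qquad\alpha_k=\sqrt t\,(k+1)^{1+\delta/2}.$$

Every solution of $\alpha_kx_{k+1}+\alpha_{k-1}x_{k-1}=0$, $k\geqslant1$, satisfies $|x_k|^2=O(k^{-1-\delta/2})$ and is square summable. This Jacobi matrix is therefore in the limit-circle case [24, Ch. 1]. In particular, it has a nonzero square summable formal eigenvector $(x_k)$ with eigenvalue $i$.

Put $\Phi=\sum_kx_ke_k$. For $\Psi\in\mathcal S$, the numbers $\langle e_k,\Psi\rangle$ decay faster than any power of $k$. Rearranging the sum gives $\langle\Phi,Q(t)\Psi\rangle=\langle i\Phi,\Psi\rangle$. Thus $Q(t)$ is not essentially self-adjoint on $\mathcal S$ for any $t>0$. ▲

## VIII. SENSITIVITY OF INFINITE-HORIZON AVERAGED COSTS

Consider an OQHO with a Hurwitz matrix $A$, perturbed to $(I,\ell+\epsilon\mu,H+\epsilon K)$. We identify operators with their Weyl symbols. Assume that the symbol $K$ is real and that

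$$\partial_jK\in\Sigma^1,\qquad\partial_j\mu_k\in\Sigma^0\qquad\text{for all }j,k. \tag{26}$$

Then condition (b) of Theorem 3 holds. Theorem 1(A) gives a smooth unitary solution for each $\epsilon$, with flow $\mathsf j^\epsilon$.

Let $\mathbf E$ be the expectation in the vector $u\otimes e(0)$, where $u\in\mathcal D$ is a unit vector. For a real symbol $Z\in\Sigma^r$, put $\mathcal Z^\epsilon(t)=\mathbf E\,\mathsf j_t^\epsilon(Z)$.

**Theorem 4.** *Under these assumptions there are functions $z_k(t)$, with finite limits as $t\to\infty$, such that the following holds. For every $\nu\geqslant1$ there are $c,\epsilon_\nu>0$ with*

$$\sup_{t\geqslant0}\Big|\mathcal Z^\epsilon(t)-\sum_{k<\nu}\epsilon^kz_k(t)\Big|\leqslant c|\epsilon|^\nu,\qquad|\epsilon|\leqslant\epsilon_\nu. \tag{27}$$

*Moreover, $z_1(t)=\mathbf E\,i[Q(t),\mathsf j_t(Z)]$. Hence the upper and lower limits of $\mathcal Z^\epsilon(t)$ as $t\to\infty$ are both differentiable at $\epsilon=0$, with derivative $\lim_{t\to\infty}\mathbf E\,i[Q(t),\mathsf j_t(Z)]$.*

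*Proof.* By (21), the perturbed Lindblad generator has the form $\mathcal G^\epsilon=\mathcal G_0+\epsilon\mathcal G_1+\epsilon^2\mathcal G_2$. The gradient annihilates the vacuum, so (3) and (5) give

$$\partial_t\,\mathbf E\,\mathsf j_t^\epsilon(\sigma)=\mathbf E\,\mathsf j_t^\epsilon(\mathcal G^\epsilon\sigma). \tag{28}$$

By the rules in Example 1, the maps $\mathcal G_1,\mathcal G_2:\Sigma^r\to\Sigma^{r+2}$ are continuous and annihilate constants. The same rules give

$$\mathcal G_0f=(Ax)^{\rm T}\partial f+\tfrac12\mathrm{Tr}(BB^{\rm T}\partial^2f). \tag{29}$$

We first bound the moments. Let $\Pi\succ0$ solve $A^{\rm T}\Pi+\Pi A=-I$, and put $\Gamma=I+X^{\rm T}\Pi X$. For integers $k\geqslant0$, the norms $\|\Gamma^{k/2}w\|$ and $\|w\|_k$ on $\mathcal D$ are equivalent, since both are equivalent to $\sum_{|\alpha|\leqslant k}\|X^\alpha w\|$.

For odd $k$, comparison of leading symbols in (29) shows that

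$$\mathcal G_0(\Gamma^k)+k\,\Gamma^{(k-1)/2}C\,\Gamma^{(k-1)/2}$$

is a polynomial of degree at most $2k-2$. By (26), $[\Gamma^k,K]$ has order $2k$ and $[\Gamma^k,\mu]$ has order $2k-1$. Hence $\mathcal G_1(\Gamma^k)$ and $\mathcal G_2(\Gamma^k)$ have order $2k$. Consequently, for some $\gamma_k>0$,

$$\langle w,\mathcal G^\epsilon(\Gamma^k)w\rangle\leqslant-(\gamma_k-c|\epsilon|)\|w\|_k^2+c\|w\|_{k-1}^2 .$$

The last term is at most $\frac12\gamma_k\|w\|_k^2+c\|w\|^2$. For small $|\epsilon|$ we therefore have $\mathcal G^\epsilon(\Gamma^k)\leqslant-\gamma_k'\Gamma^k+c$ with $\gamma_k'>0$. By (28),

$$\sup_{t\geqslant0}\mathbf E\,\mathsf j_t^\epsilon(C^k)\leqslant c_k \tag{30}$$

for all $\epsilon$ in a neighbourhood of zero depending on $k$.

Next we construct the coefficients. The semigroup of (29) is

$$(\mathcal R_tf)(x)=\mathbb E f(\mathrm e^{tA}x+\zeta_t),\qquad\zeta_t=\int_0^t\mathrm e^{\tau A}B\,\mathrm d\omega(\tau),$$

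where $\omega$ is a classical standard Wiener process and $\mathbb E$ is its expectation. Choose $\gamma>0$ with $\|\mathrm e^{tA}\|\leqslant c\,\mathrm e^{-\gamma t}$. If $f$ ranges over a bounded subset of $\Sigma^r$, then the functions

$$\mathrm e^{\gamma t}\big(\mathcal R_tf-\mathbb Ef(\zeta_\infty)\big),\qquad t\geqslant0, \tag{31}$$

are bounded in $\Sigma^{r+1}$. For derivatives of positive order this follows from the chain rule. For the function itself it follows from the mean value theorem and $\mathbb E|\zeta_\infty-\zeta_t|^2\leqslant c\,\mathrm e^{-2\gamma t}$.

Set $f_{-1}=0$ and $f_0(t)=\mathcal R_tZ$. For $k\geqslant1$, define

$$h_k=\mathcal G_1f_{k-1}+\mathcal G_2f_{k-2},\qquad f_k(t)=\int_0^t\mathcal R_{t-\tau}h_k(\tau)\,\mathrm d\tau .$$

Each $f_k(t)$ converges exponentially to a constant in some $\Sigma^{r_k}$. For $k=0$ this is (31). If it holds for the preceding indices, then $h_k$ decays exponentially, because $\mathcal G_1$ and $\mathcal G_2$ annihilate constants. By (31), $f_k(t)$ then converges exponentially to $\int_0^\infty\mathbb E\,h_k(\tau)(\zeta_\infty)\,\mathrm d\tau$. After enlarging $r_k$, the function $f_k$ is continuously differentiable in $\Sigma^{r_k}$, with $\dot f_k=\mathcal G_0f_k+h_k$ and $h_0=0$.

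Put $z_k(t)=\langle u,f_k(t)u\rangle$ and $F=\sum_{k<\nu}\epsilon^kf_k$. Then

$$\mathcal G^\epsilon F-\dot F=\epsilon^\nu(h_\nu+\epsilon\,\mathcal G_2f_{\nu-1}).$$

Differentiating $\mathbf E\,\mathsf j_\tau^\epsilon(F(t-\tau))$ in $\tau$ and using (28), we obtain

$$\mathcal Z^\epsilon(t)-\sum_{k<\nu}\epsilon^kz_k(t)=\epsilon^\nu\int_0^t\mathbf E\,\mathsf j_\tau^\epsilon\big((h_\nu+\epsilon\,\mathcal G_2f_{\nu-1})(t-\tau)\big)\,\mathrm d\tau .$$

The symbol in the integrand decays exponentially in $t-\tau$ in a fixed space $\Sigma^{2k}$, with $k$ odd and large enough. By (30), the integral is bounded uniformly in $t$ and small $\epsilon$. This proves (27).

It remains to identify $z_1$. By (22), the functional $\chi_\tau(\sigma)=\mathbf E\,i[Q(\tau),\mathsf j_\tau(\sigma)]$ satisfies

$$\partial_\tau\chi_\tau(\sigma)=\chi_\tau(\mathcal G_0\sigma)+\mathbf E\,\mathsf j_\tau(\mathcal G_1\sigma).$$

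Hence $\chi_\tau(f_0(t-\tau))+\mathbf E\,\mathsf j_\tau(f_1(t-\tau))$ does not depend on $\tau$. Its values at $\tau=0$ and $\tau=t$ are $z_1(t)$ and $\chi_t(Z)$. The last assertion of the theorem follows from (27) with $\nu=2$. ∎

A cost which is a polynomial in $X$ and $L+\epsilon M$ is a polynomial in $\epsilon$ with coefficients in the spaces $\Sigma^r$. Applying Theorem 4 to each coefficient adds the term $\lim_{t\to\infty}\mathbf E\,\mathsf j_t(Z')$ to the derivative, where $Z'$ is the coefficient of $\epsilon$. This is the perturbation formula of [1, Section VII].

In the filtering problem of [1, Section VIII], the Hamiltonian variation is $K+M^{\rm T}JL$. It satisfies (26) whenever $K$ and $M$ do. For such variations, the first-order optimality conditions at a stable linear plant-filter cascade therefore involve an actual derivative of the cost.

## IX. CONCLUSION

For systems with smooth coefficients, smoothness of the unperturbed unitary evolution is exactly the condition under which it and its adjoint can be expanded to all orders along every smooth perturbation. The first term is given by the transverse Hamiltonian. This operator is symmetric, and it is essentially self-adjoint under the conditions of Theorem 3, but it need not have a self-adjoint extension in general. For stable oscillators with vacuum input and perturbations satisfying (26), the expansion of averaged costs is uniform in time.

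The expansions are asymptotic, and their convergence is not claimed. Theorem 3 also leaves open essential self-adjointness for general bounded systems whose scattering matrix is perturbed.
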